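# The Optimal Regret of Contextual Bandit Ranking with Black-Box Mean and Variance Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study top-$K$ ranking of $N$ items as a contextual bandit. The mean and variance of the reward are fitted by a black-box learner, such as a pair of neural networks, of which only the learning curve is known. We find the regret that this knowledge permits, for every distribution of contexts, mean function and noise function. It is $T\rho(T)$, up to factors polynomial in $N$ and $\ln T$, where $\rho$ solves an explicit scalar equation. One index algorithm attains this rate on every problem, and a local minimax lower bound matches it.

The rate is never worse in $T$ than that of the known regression reductions, and it is often much better. For independent, identically distributed items and a parametric learner, the regret is polylogarithmic when mean rewards are discrete. When they have a bounded density it is $\tilde O(T^{r/(2r+1)})$, where $r=N-K$. No eluder dimension, disagreement coefficient or kernel approximation is needed.

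**Keywords:** Contextual Bandit, Ranking, Regret, Neural Network, Regression Oracle, Instance Optimality

## 1. Introduction

A system that filters information must show a user the best $K$ of $N$ items, and it receives feedback only on what it shows. A deep network can predict that feedback, but usually the most we can say about the network is how fast its average error falls with the sample size. We would like to know how well such a network can be made to rank, and how it should explore.

Rawson and Freeman [RF21] took up this problem with Deep UCB, which uses one network for the mean reward and another for its variance. Starting from a mean squared error bound, they state an $O(\ln^2T)$ regret bound for *weak* problems, in which one arm is best in every context. Their experiments are of another kind. The items are drawn independently from a data set, so the best arm keeps changing. For such problems and arbitrary function classes, the best general bounds are of order $\sqrt T$ at best.

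In this work we determine the regret that a learning curve permits on every stochastic ranking problem. The cost of trying an item depends on the items that arrive with it, and it is small when they are poor. We define a rate $\rho$ that weighs this cost, item by item, against the harm that a prediction error can do. We then prove matching upper and lower bounds of order $T\rho(T)$. In particular, polylogarithmic regret is attainable on the kind of problem used in the experiments of [RF21].

Section 2 reviews previous work. Section 3 defines the problem and the rate, and Section 4 gives the algorithm. Section 5 evaluates the rate on examples, Section 6 states the regret bounds, and Section 7 concludes. Proofs are in the appendix.

## 2. Previous Work

Inverse gap weighting [AL99] reduces contextual bandits to online [FR20] or offline [SX22] regression. With an offline learning curve $\mathcal E$, it gives regret of order $T\sqrt{\mathcal E(T)}$. Qin and Zhang extend the offline reduction to structured action spaces [QZ26a]. They also obtain the worst-case optimal bound $\tilde O(\sqrt{KNT\ln|\mathcal F|})$ for choosing $K$ of $N$ arms with a reward class $\mathcal F$ [QZ26b]. For networks, there are bounds through the neural tangent kernel [ZLG20] and bounds for $\epsilon$-greedy exploration [RB21].

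Faster rates have required more from the class than learnability. The gap-dependent bounds of [FRSX20] involve a disagreement coefficient, and the variance-dependent bounds of [JQRW24] involve the eluder dimension. Both papers show that such quantities are necessary in the worst case. The instance-optimal theory of [WF23] concerns the coefficient of $\ln T$ for a given class, which the learning curve does not control.

For linear rewards, diverse contexts make exploration unnecessary and can give logarithmic regret [K+18, BBK21, KO24]. For independent items and monotone single-index rewards, a $\tilde O(\sqrt T)$ bound is known [K+26].

Several ideas used here come from earlier work:

- Exploring when it is cheap is the principle of opportunistic bandits [WGL18], where an external load scales the regret.
- The penalized minimax expression in (2) is modeled on the decision-estimation coefficient [FKQR21].
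- The induction over doubling epochs follows [SX22].
- That independence helps with margin conditions in ranking appears in [CLV08].
- The lower bound combines Assouad's method with the hiding of rare contexts used in [WLA20, FRSX20, JQRW24].

To our knowledge, the rate $\rho$, the matching bounds, and the rates below $\sqrt T$ for arbitrary parametric classes are new.

## 3. Contextual Bandits

### 3.1 Top-$K$ Ranking

Fix $1\le K<N$. In each round a slate $(X_1,\dots,X_N)$ of contexts is drawn from a fixed law, independently of the past. The algorithm chooses $K$ items and sees their rewards. Given the slate, the law of the reward of item $j$ depends only on $X_j$, and its mean is $f(X_j)$.

The regret of a set is the sum of the $K$ largest means minus the sum of the means in the set. We write $\mathrm{Reg}(T)$ for the expected total over $T$ rounds.

Items within a slate may be arbitrarily dependent. We shuffle each slate, so its law is exchangeable, with marginal $\mu$. A context may contain a user and an arm label. The usual model with one shared context $Z$ is the case of items $(Z,j)$, where each item determines the slate.

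The means lie in a known set $\mathcal V$, which is either $[0,1]$ or a grid $\{0,\Delta,2\Delta,\dots,1\}$. In the second case we call the problem *graded*. Each context also has a noise scale $\sigma(x)\in(0,1]$. For Gaussian rewards this is the standard deviation. The upper bound allows any choice of $\sigma$, including $\sigma\equiv1$.

### 3.2 Learning Curves

A learner returns a mean estimate $g$ with values in $\mathcal V$ and a scale estimate $\hat\sigma$ with values in $(0,1]$. Its error and our loss function are

$$
e(x)=\begin{cases}|g(x)-f(x)|&\text{if }\sigma(x)/2\le\hat\sigma(x)\le2\sigma(x),\\ 1&\text{otherwise,}\end{cases}
\qquad \iota(h,\sigma)=\frac{h^2}{h^2+\sigma^2}.
$$

For $\sigma\equiv\hat\sigma\equiv1$, the loss $\iota(e,\sigma)$ is the squared error up to a factor of 2.

The learner has *learning curve* $\mathcal E$ if the following holds for every $n\ge 1$ and every measurable set $A$. Draw $n$ independent labeled examples from $\mu$, and train on those that fall in $A$. Then

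$$
\mathbb E\int_A\iota(e(x),\sigma(x))\,d\mu(x)\le\mathcal E(n). \tag{1}
$$

We take $\mathcal E$ to be nonincreasing on $(0,\infty)$, with $n\mathcal E(n)$ nondecreasing and at least 1. A formula given for $n\ge1$ is extended by $\mathcal E(1)/n$ for $n<1$. Every distribution-free error bound of this shape implies (1), with a loss of a factor of 3 (Lemma 1).

### 3.3 The Rate

For a function $g$, let $\tau_g$ be the $K$-th largest of $g(X_2),\dots,g(X_N)$. The *gap* of item 1 is $\Gamma_g=\tau_g-g(X_1)$. If the means are $g$, forcing item 1 into the selection costs $\Gamma_g^+=\max(\Gamma_g,0)$.

Write $\mathbb P_x$ and $\mathbb E_x$ for conditioning on $X_1=x$. The *price* of observing $x$ with probability $p$ is

$$
c_g(x,p)=\min\{\mathbb E_x[\Gamma_g^+\mathbf 1_B]:\ \mathbb P_x(B)=p\},
$$

where the event $B$ may use extra randomness. The minimum is attained by the lowest fraction $p$ of the gaps. Hence $c_g(x,\cdot)$ is nondecreasing and convex, and $0\le c_g(x,p)\le p$. We omit the subscript when $g=f$.

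For a horizon $t\ge1$ and $\lambda>0$, let

$$
\Phi(x,\lambda)=\inf_{0<p\le1}\Big\{c(x,p)+\max_{h\in\mathcal V}\Big[h\,\mathbb P_x(|\Gamma|\le h)-\frac{\lambda\,\iota(h,\sigma(x))}{\mathcal E(tp)}\Big]\Big\}. \tag{2}
$$

The first term in the bracket measures the harm done by an error of size $h$. The second measures how hard it is for that error to survive sampling at rate $p$.

**Definition.** The rate $\rho(t)$ is the solution $\lambda$ of $\int\Phi(x,\lambda)\,d\mu(x)=\lambda$.

The solution exists and is unique, since $\Phi$ is continuous and nonincreasing in $\lambda$, lies in $[0,1]$, and tends to 1 as $\lambda\to0$.

## 4. Quantile Upper Confidence Bound for Ranking

The algorithm gives each context $x$ a sampling rate $p(x)$, found by solving (2) for the current networks. It then raises the score of item 1 by the positive part of the $p(x)$-quantile of its gap and takes the top $K$. The item is therefore tried in the rounds where its competitors are weakest.

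Let $M=64N$. Epoch $k=0,1,\dots$ lasts $t=2^k$ rounds and uses the $\ell=k+1$ levels $q\in\{1,1/2,\dots,1/t\}$. Put $\bar{\mathcal E}=6M^2\ell\,\mathcal E$. For the current estimates $(g,\hat\sigma)$, define

$$
S(x,q,\lambda)=\max_{h\in\mathcal V}\Big[h\,\mathbb P_x(|\Gamma_g|\le Mh)-\frac{\lambda\,\iota(h,\hat\sigma(x))}{\bar{\mathcal E}(tq)}\Big],
\qquad
\Psi(x,\lambda)=\min_q\Big\{\frac{c_g(x,q)}M+S(x,q,\lambda)\Big\}.
$$

**Algorithm 1 (Quantile UCB).** Start with $g\equiv0$ and $\hat\sigma\equiv1$. In each epoch:

1. Solve $\int\Psi(x,\hat\lambda)\,d\mu=\hat\lambda$. Let $p(x)$ be a level attaining $\Psi(x,\hat\lambda)$.
2. In each round, let $x=X_1$ and let $\gamma$ be the observed value of $\Gamma_g$. Draw $\zeta$ uniformly from $[0,1]$ and set $U=\mathbb P_x(\Gamma_g<\gamma)+\zeta\,\mathbb P_x(\Gamma_g=\gamma)$.
3. If $U\le p(x)$, choose item 1 and the $K-1$ best other items under $g$, and store $x$ with its reward. Otherwise choose the $K$ best items under $g$.
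4. At the end of the epoch, for each level $q$, train the learner on this epoch's stored examples in $A_q=\{x:p(x)=q\}$. Its output is the new $(g,\hat\sigma)$ on $A_q$.

The learner is called $O(\ln^2T)$ times, on unweighted examples. As written, the algorithm uses the law of the unlabeled slates. Theorem 2 removes this requirement for shared contexts and for independent arms.

## 5. Examples and Results

By Section 6, $T\rho(T)$ is the optimal order of regret. Here we evaluate it for fixed $N$. Define

$$
C(p)=\int c(x,p)\,d\mu,\qquad \rho_0(t)=\min_{0<p\le1}\max\{C(p),\mathcal E(tp)\},\qquad \bar\sigma^2=\int\sigma^2d\mu .
$$

We say that a problem has *margin constant* $L$ if $\mathbb P_x(|\Gamma|\le h)\le Lh$ for all $x$ and all nonzero $h\in\mathcal V$. Every graded problem has $L=1/\Delta$. A margin constant also exists if the gaps are bounded away from zero, or if the items are independent and their means have bounded densities.

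**Proposition 1.** *If $\mathcal E(t)\le1$, then $\rho_0(t)\le\sqrt{\mathcal E(t)}$ and*

$$
\tfrac12\rho_0(t)\le\rho(t)\le2\rho_0(t)+2\bar\sigma\sqrt{\mathcal E(t)}.
$$

*With margin constant $L$, we also have $\rho(t)\le2L\rho_0(t)$.*

Thus $\rho\le4\sqrt{\mathcal E}$, which recovers the rate of [SX22]. The proposition also shows what a variance network can do. It can shrink the second term, but $\rho_0$ does not depend on the noise.

**Corollary 1.** *Let the items be i.i.d. and let $r=N-K$.*

1. *If the problem is graded and its lowest mean has probability $\pi>0$, then $\rho(T)\le2\mathcal E(T)/(\Delta\pi^r)$.*
2. *If $\mathcal E(n)=d/n$ and $T\ge d$, then for every distribution of items,*
$$
T\rho(T)\le2\bar\sigma\sqrt{dT}+2\,d^{\frac{r+1}{2r+1}}\,T^{\frac r{2r+1}}.
$$
*With margin constant $L$, the bound is $L$ times the second term alone. For every large $T/d$, a problem with two mean values attains the order of that term.*
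3. *If $\mathcal E(n)=d/n$ and $f(X_1)$ is supported on an interval on which its density is bounded above and away from zero, then $T\rho(T)\asymp d^{\frac{r+2}{2r+2}}\,T^{\frac r{2r+2}}$ for large $T/d$.*

The digit and mushroom problems of [RF21] are of type 1. On them, ranking costs no more than supervised learning, up to constants and logarithms.

More generally, suppose that there is a margin constant, $C(p)\asymp p^\beta$ and $\mathcal E(n)=n^{-\alpha}$. Proposition 1 then gives $\rho(t)\asymp t^{-\alpha\beta/(\alpha+\beta)}$. The table lists the resulting exponents of $T$ in the regret, with the estimates of $C$ taken from the appendix.

| Problem | $C(p)$ for small $p$ | $\alpha=1$ | $\alpha=1/2$ |
|---|---|---|---|
| General bound of [SX22] | | $1/2$ | $3/4$ |
| Weak problem | $\asymp p$ | $1/2$ | $2/3$ |
| I.i.d., bounded density (upper bound) | $\le p^{1+1/r}$ | $\frac r{2r+1}$ | $\frac{2r+1}{3r+2}$ |
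| I.i.d., density as in part 3 | $\asymp p^{1+2/r}$ | $\frac r{2r+2}$ | $\frac{2r+2}{3r+4}$ |
| I.i.d., graded | $0$ | $0$ | $1/2$ |

Weak problems are the hardest of these examples, because they never offer a cheap chance to explore. The bound in [RF21] concerns an algorithm that is promised a weak problem. Without the promise, the algorithm must rule out rare contexts in which a losing arm wins.

## 6. Regret Bounds Analysis

We first recall known guarantees that supply learning curves. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

**Theorem 1 (known).**

1. *[GKKW02, Theorem 16.3] Suppose that contexts and rewards are bounded, and that the Fourier transform of $f$ has a finite first absolute moment. Least squares over suitably sized one-hidden-layer networks has $\mathcal E(n)=O(\sqrt{\ln(n+2)/n})$, with $\sigma\equiv1$.*
2. *[GKKW02, Theorem 11.5] Suppose that rewards are bounded and $f$ lies in a class of pseudo-dimension $d$. Truncated least squares has $\mathcal E(n)=O(d\ln(n+2)/n)$, with $\sigma\equiv1$.*
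3. *Suppose that rewards are $\mathcal N(f(x),\sigma(x)^2)$ and $(f,\sigma)$ lies in a finite class $\mathcal M$. Maximum likelihood has $\mathcal E(n)=20(1+\ln|\mathcal M|)/n$.*

For ReLU networks, $d$ is at most the number of weights times the depth, up to a logarithm [BHLM19].

**Theorem 2 (upper bound).** *For every problem and every learner with learning curve $\mathcal E$, Quantile UCB satisfies, for all $T\ge1$,*

$$
\mathrm{Reg}(T)\lesssim N^6\ln^2(2T)\;T\rho(T).
$$

*Suppose that each item determines the slate, or that the items are i.i.d., or that they are labeled arms with independent contexts. Then a variant that does not know the slate law satisfies the same bound with $N^7$ in place of $N^6$.*

The lower bound surrounds an arbitrary problem with others that are about as easy to learn and have no larger rate, up to a constant. To make room for them, we append to each context an independent uniform feature $\xi\in[0,1]$, which does not change $\rho$. We also assume that $f$ takes values in $[2/5,3/5]$ and that $1/5\in\mathcal V$. An affine change of the rewards puts any problem in this form.

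**Theorem 3 (lower bound).** *Fix any such problem, any curve $\mathcal E$ and any $T\ge2$. Let the rewards be conditionally independent Gaussians with standard deviation $\sigma(x)$. There is a finite family $\mathcal F\ni f$ of mean functions of $(x,\xi)$ with the following properties.*

1. *One learner has learning curve $O(\ln(NT))\,\mathcal E$ on every member, and $\ln|\mathcal F|\lesssim T\mathcal E(T)\ln(NT)$.*
2. *Every member has rate at most $9\rho(T)$ at horizon $T$, for the curve $\mathcal E$.*
3. *Every algorithm, even one that knows $\mathcal F$, $\sigma$ and the slate law, has on some member*
$$
\mathrm{Reg}(T)\gtrsim\frac{T\rho(T)}{N\ln^5(2T)}.
$$

By parts 1 and 2 and Lemma 1(b), Theorem 2 gives regret $\tilde O(T\rho(T))$ on all of $\mathcal F$. The minimax regret of $\mathcal F$ is therefore $T\rho(T)$, up to factors polynomial in $N$ and $\ln T$.

For the two-valued problem in Corollary 1, $\mathcal F$ consists of one-hidden-layer ReLU networks with at most $2d+1$ neurons and $O(\ln(NT))$ binary inputs. The exponent $r/(2r+1)$ thus cannot be improved even for shallow networks.

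## 7. Conclusion

A learning curve, the noise level, and the law of each item's gap to its competitors together determine the regret of black-box ranking. When competitors vary, the regret can be far below $\sqrt T$ for any parametric class.

The result has limits. The powers of $N$ and $\ln T$ are not optimized, and a bound on the learning curve must be known. General dependence within a slate requires the law of the unlabeled contexts. Finally, the optimality is local minimax, so a class with more structure, such as a linear one, can be easier than its learning curve suggests.

## Appendix

### A. Two Lemmas

We use four properties of $\iota$. It increases with $h$. It satisfies $\iota(ah,\sigma)\le a^2\iota(h,\sigma)$ for $a\ge1$. It is at least $h^2/2$ when $h,\sigma\le1$. Changing $\sigma$ by a factor of at most 2 changes it by a factor of at most 4.

We also use $\mathcal E(n)\le\max(1,m/n)\,\mathcal E(m)$ for all $m,n>0$.

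**Lemma 1.**

(a) *If the number of draws in (1) is $\mathrm{Bin}(t,q)$, the expected loss is at most $3\mathcal E(tq)$. A distribution-free bound $\mathcal E$ implies (1) with $3\mathcal E$.*

(b) *Multiplying $\mathcal E$ by $\Lambda\ge1$ multiplies $\rho$ by at most $\Lambda$, and $t\rho(t)$ is nondecreasing.*

(c) $\rho(t)\ge\frac12\min(1,\mathcal E(t))\ge\frac1{2t}$.

*Proof.* (a) Let $m=tq$. With $n$ draws the loss is at most $\mathcal E(m)(1+2m/(n+1))$. This includes $n=0$, because the loss is at most $1\le m\mathcal E(m)$. For binomial $n$ we have $\mathbb E[1/(n+1)]\le1/m$, which gives the first claim.

For the second, the number of examples in $A$ is $\mathrm{Bin}(n,\mu(A))$. The same calculation bounds the left side of (1) by $3\mu(A)\mathcal E(n\mu(A))\le3\mathcal E(n)$.

(b) The function $\Phi$ depends on $\lambda$ and $\mathcal E$ only through $\lambda/\mathcal E(tp)$, and it is nonincreasing in this ratio. This gives the first claim. The second follows because $\mathcal E(tp)\le(T/t)\mathcal E(Tp)$ for $t\le T$.

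(c) Taking $h=1$ in (2) gives $\rho\ge1-\rho/\mathcal E(t)$. ∎

The next lemma shows that an error matters only when it is comparable to the gap of its own item. For $v\in\mathbb R^N$, let $\tau_j$ be the $K$-th largest coordinate other than $v_j$, and let $\Gamma_j=\tau_j-v_j$. Let $\mathrm{reg}_v(I)$ be the regret of a $K$-set $I$.

**Lemma 2.** *Let $v,v'\in\mathbb R^N$ have gaps $\Gamma_j,\Gamma'_j$, and let $e_i\ge|v_i-v'_i|$. Put $D=\max\{e_i:|\Gamma_i|\le4e_i\}$, with $D=0$ if there is no such $i$. For all $j$, $I$ and $h\ge0$,*

$$
\mathrm{reg}_v(I)\le2\,\mathrm{reg}_{v'}(I)+4KD, \tag{3}
$$
$$
(\Gamma'_j)^+\le\tfrac32\Gamma_j^++2D, \tag{4}
$$
$$
h\mathbf 1\{|\Gamma_j|\le4h\}\le h\mathbf 1\{|\Gamma'_j|\le Mh\}+4D/M\qquad(M\ge12), \tag{5}
$$
$$
h\mathbf 1\{|\Gamma'_j|\le Mh\}\le h\mathbf 1\{|\Gamma_j|\le3Mh\}+4D/M\qquad(M\ge1). \tag{6}
$$

*Proof.* By the definition of $D$, we have $e_i\le|\Gamma_i|/4+D$ for all $i$. Let $I^*$ be a top-$K$ set for $v$, and let $v_{(1)}\ge\dots\ge v_{(N)}$ be the sorted coordinates. Then $\tau_i=v_{(K+1)}$ for $i\in I^*$, and $\tau_i=v_{(K)}$ otherwise.

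Pair each $i\in I^*\setminus I$ with a distinct $l\in I\setminus I^*$. Since $v_i-v_l\ge\max(|\Gamma_i|,|\Gamma_l|)$,

$$
v_i-v_l\le v'_i-v'_l+\tfrac12(v_i-v_l)+2D .
$$

Rearranging and summing over the pairs gives (3).

Now fix $j$. For every $i$ we have $|\tau_i-\tau_j|\le v_{(K)}-v_{(K+1)}\le|\Gamma_j|$. Hence $e_i\le|v_i-\tau_j|/4+\delta$, where $\delta=|\Gamma_j|/4+D$. So $v_i\ge\tau_j$ implies $v'_i\ge\tau_j-\delta$, and $v_i\le\tau_j$ implies $v'_i\le\tau_j+\delta$. It follows that $|\tau'_j-\tau_j|\le\delta$. Since also $e_j\le\delta$,

$$
|\Gamma'_j-\Gamma_j|\le\tfrac12|\Gamma_j|+2D .
$$

This gives (4). Inequalities (5) and (6) are trivial if $h\le4D/M$. Otherwise $D<Mh/4$, and they follow from $|\Gamma'_j|\le\frac32|\Gamma_j|+2D$ and $|\Gamma_j|\le2|\Gamma'_j|+4D$ respectively. ∎

The same pairing shows that $\mathrm{reg}_v(I)\ge\sum_{j\in I}\Gamma_j^+$, and that $\mathrm{reg}_v(I)\ge-\Gamma_j$ for every $j\notin I$.

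### B. Proof of Theorem 1

The cited bounds are distribution-free. Rounding a prediction to the nearest point of $\mathcal V$ at most doubles its error, so parts 1 and 2 follow from Lemma 1(a).

For part 3 we recall the standard argument. Let $H(x)$ be one minus the Hellinger affinity between the true reward law and that of a candidate $(g,\hat\sigma)$:

$$
H=1-\sqrt{\frac{2\sigma\hat\sigma}{\sigma^2+\hat\sigma^2}}\,\exp\Big(-\frac{(g-f)^2}{4(\sigma^2+\hat\sigma^2)}\Big).
$$

If $\hat\sigma/\sigma\notin[1/2,2]$, then $H\ge1-\sqrt{4/5}$. Otherwise $H\ge1-\exp(-e^2/(20\sigma^2))$. In both cases $H\ge\iota(e,\sigma)/20$.

Apply Markov's inequality to the square root of the likelihood ratio. The candidate is selected with probability at most $\exp(-n\int_AH\,d\mu)$. A union bound and integration give $\mathbb E\int_AH\,d\mu\le(1+\ln|\mathcal M|)/n$ for the selected candidate. ∎

### C. Proof of Theorem 2

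Fix an epoch and condition on its initial estimates $(g,\hat\sigma)$, with error $e$. We track the quantity

$$
W=\int e(x)\,\mathbb P_x\big(|\Gamma|\le4e(x)\big)\,d\mu(x)\in[0,1].
$$

Apply Lemma 2 to a slate, with $v_i=f(X_i)$, $v'_i=g(X_i)$ and $e_i=e(X_i)$. Write $D(x)=\mathbb E_xD$. By exchangeability, $\mathbb ED\le NW$.

Call $x$ *good* if $\hat\sigma(x)/\sigma(x)\in[1/2,2]$, and *bad* otherwise. If $x$ is bad, then $e(x)=1$, so $D(x)=1$.

Write $\rho=\rho(t)$ and $\lambda_0=432M^4\ell\rho$.

**Step 1: the estimated rate is not too large.** We claim that

$$
\int\Psi(x,\lambda_0)\,d\mu\le\lambda_0+6NW/M. \tag{7}
$$

If $\mathcal E(t)>1$, then $\lambda_0\ge2\ge\Psi$ and (7) is trivial. So assume $\mathcal E(t)\le1$, in which case $\mathcal E(t)\le2\rho$.

Let $x$ be good and $p\in(0,1]$. Let $q$ be the largest level not exceeding $p$, or $q=1/t$ if there is none. Then

$$
c(x,q)\le c(x,p)+1/t,\qquad \bar{\mathcal E}(tq)\le12M^2\ell\,\mathcal E(tp).
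$$

Applying (4) on the event that attains $c(x,q)$ gives $c_g(x,q)\le\frac32c(x,q)+2D(x)$.

For $h\in\mathcal V$, put $h'=\min(3Mh,1)\in\mathcal V$. Then $\iota(h',\sigma)\le36M^2\iota(h,\hat\sigma)$. By (6) and $|\Gamma|\le1$,

$$
h\,\mathbb P_x(|\Gamma_g|\le Mh)-\frac{\lambda_0\iota(h,\hat\sigma)}{\bar{\mathcal E}(tq)}
\le h'\,\mathbb P_x(|\Gamma|\le h')-\frac{\rho\,\iota(h',\sigma)}{\mathcal E(tp)}+\frac{4D(x)}M .
$$

Maximizing over $h$ and minimizing over $p$ gives

$$
\Psi(x,\lambda_0)\le\Phi(x,\rho)+1/t+6D(x)/M .
$$

The same inequality holds for bad $x$. Indeed, the level $q=1$ gives

$$
\Psi(x,\lambda_0)\le\frac1M+\max_{h\ge0}\Big(h-\frac{\lambda_0h^2}{2\bar{\mathcal E}(t)}\Big)=\frac1M+\frac{\bar{\mathcal E}(t)}{2\lambda_0}\le\frac2M=\frac{2D(x)}M .
$$

Integrating, and using $\rho+1/t\le3\rho\le\lambda_0$, proves (7). Since $\Psi$ is nonincreasing in $\lambda$,

$$
\hat\lambda\le\lambda_0+6NW/M. \tag{8}
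$$

**Step 2: regret within the epoch.** The rank $U$ is uniform and independent of $X_1$. The expected regret of one round, measured with $g$, is therefore $R_g=\int c_g(x,p(x))\,d\mu$. By the choice of $p(\cdot)$,

$$
\frac{R_g}M+\int S(x,p(x),\hat\lambda)\,d\mu\le\hat\lambda . \tag{9}
$$

Both terms are nonnegative. By (3), (8) and (9), the true expected regret of a round is at most

$$
2M\hat\lambda+4KNW\lesssim N\lambda_0+N^2W. \tag{10}
$$

**Step 3: contraction.** Let $e'$ and $W'$ belong to the estimates produced at the end of the epoch. For every $x$ and $h\in\mathcal V$,

$$
h\,\mathbb P_x(|\Gamma|\le4h)\le S(x,p(x),\hat\lambda)+\frac{2M^2\hat\lambda\,\iota(h,\sigma(x))}{\bar{\mathcal E}(tp(x))}+\frac{4D(x)}M . \tag{11}
$$

To see this, suppose first that $x$ is good or that $h\ge1/M$. Then $\iota(h,\hat\sigma)\le2M^2\iota(h,\sigma)$, and (11) follows from (5) and the definition of $S$. In the remaining case the left side is less than $1/M=D(x)/M$.

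The rounds with $U\le q$ provide $\mathrm{Bin}(t,q)$ independent draws from $\mu$. The training set for level $q$ consists of those draws that fall in $A_q$. By Lemma 1(a),

$$
\mathbb E\int_{A_q}\iota(e',\sigma)\,d\mu\le3\mathcal E(tq).
$$

Put $h=e'(x)$ in (11), integrate over $x$, and take expectations. The first term contributes at most $\hat\lambda$, by (9). The second contributes at most $\hat\lambda/\ell$ for each of the $\ell$ levels. By (8) and $M=64N$,

$$
\mathbb EW'\le2\hat\lambda+4NW/M\le2\lambda_0+W/4. \tag{12}
$$

**Step 4: summation.** Index these quantities by the epoch $k$. Only epochs with $2^k\le T$ begin by round $T$. By (12) and $W_0\le1$,

$$
\sum_k2^k\,\mathbb EW_k\lesssim1+\sum_k2^k\lambda_{0,k}.
$$

Hence (10) and Lemma 1(b,c) give

$$
\mathrm{Reg}(T)\lesssim N^6\sum_{2^k\le T}(k+1)\,2^k\rho(2^k)\lesssim N^6\ln^2(2T)\,T\rho(T).
$$

**Step 5: unknown slate law.** Suppose that the arms are independent. The law of $\tau_g$ given $X_1=x$ then depends only on the label of $x$. For i.i.d. items we use a single label.

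We train separately for each pair of a label and a level, and take $\ell=N(k+1)$. We take $M=8000N$. Inequalities (7) and (11) are unaffected. Each epoch is preceded by $2t$ greedy rounds, whose slates form two pools of size $t$.

Let $\varepsilon$ be a large absolute constant times $\ln(2Nt)/t$, so that $\varepsilon\lesssim\lambda_0$. If $\varepsilon>1/4$, play greedily throughout the epoch. In that case $\lambda_0\gtrsim1$, and there is nothing to prove.

Otherwise, attach a uniform tie-breaker to $\tau_g$ and order the pairs lexicographically. For each label, let $\nu$ be the law of this pair, and let $\hat\nu$ be its empirical law in the first pool. Intervals have VC dimension 2. The relative deviation inequality [BBL05, Theorem 5.1] gives, with probability at least $1-1/t$,

$$
\nu(I)\le2\hat\nu(I)+\varepsilon,\qquad\hat\nu(I)\le2\nu(I)+\varepsilon
$$

for all labels and all intervals $I$.

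Keep only the levels $q\ge2\varepsilon$. The smallest of these, $q_0$, is at most $4\varepsilon$. Define $\hat c,\hat S,\hat\Psi$ as before, with $\hat\nu$ in place of $\nu$. At level $q$, force item 1 when the observed pair is at most the $tq$-th smallest pair in the pool. This event has the same probability for all $x$ with a given label, and that probability is at least $(q-\varepsilon)/2\ge q/4$.

The predicted cost of forcing $x$ on an interval $I$ is $\int_0^1\nu(I\cap\{\tau_g>g(x)+y\})\,dy$, and the integrand is the measure of an interval. So this cost is at most $2\hat c(x,q)+\varepsilon$ at level $q$. Likewise,

$$
S(x,q,2\lambda)\le2\hat S(x,q,\lambda)+\varepsilon .
$$

In the other direction, let $q$ be any original level and put $q'=\max(q/4,q_0)$. Then

$$
\hat c(x,q')\le2c_g(x,q)+4\varepsilon,\qquad \hat S(x,q',8\lambda)\le2S(x,q,\lambda)+\varepsilon .
$$

For the first bound, either $q'=q_0\le4\varepsilon$, or the lowest fraction $q$ of $\nu$ has $\hat\nu$-measure at least $q/4$. Therefore

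$$
\hat\Psi(x,8\lambda)\le2\Psi(x,\lambda)+5\varepsilon. \tag{13}
$$

Let $\tilde\lambda$ be the least $\lambda\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ for which the average of $\hat\Psi(X_1,\lambda)$ over the second pool is at most $\lambda$. Let $p(x)$ attain $\hat\Psi(x,\tilde\lambda)$.

Only $O(\ln 2t)$ values of $\lambda$ matter, because $\hat\Psi\le2$. By Bernstein's inequality, with probability at least $1-1/t$, the average and the integral are each at most twice the other plus $\varepsilon$, for all these values.

On these events, (9) holds with $\hat\lambda=8\tilde\lambda$, where $R_g$ is the predicted cost of the modified rule. By (7) and (13),

$$
\hat\lambda\le16\,(8\lambda_0+24NW/M+11\varepsilon)=O(\lambda_0)+384NW/M .
$$

The lower sampling rates multiply the learner's loss by at most 4. The failure probability $2/t$ is $O(\lambda_0)$. So the right side of (10) still bounds the regret of each round, and Step 3 gives

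$$
\mathbb EW'\le O(\lambda_0)+(5\cdot384+4)NW/M\le O(\lambda_0)+W/4 .
$$

Step 4 applies, with one more factor of $N$ from $\ell$.

If each item determines the slate, then $\mathbb P_x$ is known. The same argument applies using only the second pool. ∎

### D. Proof of Theorem 3

Let $\lambda=\rho(T)\in[1/(2T),1]$, and write $\Phi(x)=\Phi(x,\lambda)$.

**Step 1: a hard set of contexts.** Consider $x$ with $\Phi(x)>\lambda/2$. Let $w_x=\Phi(x)/2$, and let $p_x$ be the largest of $1,1/2,1/4,\dots$ with $c(x,p_x)\le w_x$. Then $p_x>w_x/2$.

Put $\kappa_x=\lambda/\mathcal E(Tp_x)$. Let $h_x$ be the least maximizer of the bracket in (2) at $p=p_x$, and let $b_x=\mathbb P_x(|\Gamma|\le h_x)$. By the definition of $\Phi$,

$$
h_xb_x\ge w_x+\kappa_x\,\iota(h_x,\sigma(x)). \tag{14}
$$

Comparing $h_x$ with $h'=\min(16h_x,1)$ gives

$$
h'\,\mathbb P_x(|\Gamma|\le h')\le h_xb_x+255\,\kappa_x\iota(h_x,\sigma(x))\le256\,h_xb_x .
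$$

Hence $\mathbb P_x(|\Gamma|\le16h_x)\le256b_x$.

The five numbers $w_x,p_x,h_x,b_x,\iota(h_x,\sigma(x))$ all lie in $[\lambda^2/32,1]$. The integral of $w_x$ over $\{\Phi>\lambda/2\}$ is at least $\lambda/4$. By the pigeonhole principle, there is a set $A$ with $\int_Aw_x\,d\mu\gtrsim\lambda/\ln^5(2T)$ on which each of the five stays in one range $(2^{-i-1},2^{-i}]$.

Let $p$ be the common value of $p_x$ on $A$. Let $w$ and $b$ be the lower endpoints of the ranges of $w_x$ and $b_x$. Let $\bar h$ be the largest element of $\mathcal V$ in the range of $h_x$. Put

$$
a=2\min(\bar h,1/5)\in\mathcal V,\qquad\bar\iota=\sup_{x\in A}\iota(a,\sigma(x)).
$$

On $A$ we have $2h_x/5\le a\le4h_x$ and $\bar\iota\le32\,\iota(h_x,\sigma(x))$. For all $x\in A$ and $q\in[0,1]$, it follows that

$$
\lambda/\ln^5(2T)\lesssim w\mu(A)\le\lambda/2, \tag{15}
$$
$$
c(x,q)\ge w\Big(\frac q{2p}-1\Big), \tag{16}
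$$
$$
\mathbb P_x(|\Gamma|\le a/2)\ge b,\qquad\mathbb P_x(|\Gamma|\le4a)\le512b, \tag{17}
$$
$$
ab\ge\frac w5,\qquad ab\ge\frac{\lambda\bar\iota}{160\,\mathcal E(Tp)}. \tag{18}
$$

Inequality (16) is trivial for $q\le2p$, and otherwise follows from convexity and $c(x,2p)>w$. The first part of (17) uses $|\Gamma|\le1/5$. For (18), combine $ab\ge h_xb_x/5$ with (14).

**Step 2: the family.** Let $m$ be the least power of two that is at least $2^{15}N^2ab/w$, and let $\eta=\mu(A)/m$. By (15) and (18), $2N\le m\lesssim N^2T$ and

$$
\frac{w\mu(A)}{2^{16}N^2}\le\eta ab\le\frac{w\mu(A)}{2^{15}N^2},\qquad
\eta\bar\iota\le\frac{\mathcal E(Tp)}{400N^2}. \tag{19}
$$

Let $J$ be the least power of two that is at least $\max(1,512NTp\,\eta\bar\iota)$. Then $J\le2Tp\,\mathcal E(Tp)$ and $J\lesssim NT$.

Cut the range of $\xi$ into $J$ equal blocks, and cut each block into $m$ equal intervals. Let *cell* $(i,k)$ be the product of $A$ with the $k$-th interval of block $i$. Each cell has measure $\eta/J$.

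A parameter $\theta=(\theta_1,\dots,\theta_J)$ has each $\theta_i$ equal either to $0$ or to a pair $(k,\pm)$. To obtain $f_\theta$ from $f$, add $\pm a$ on cell $(i,k)$ whenever $\theta_i=(k,\pm)$. Let $\mathcal F$ consist of all these functions. Each takes values in $\mathcal V$ and differs from $f$ on a set of measure at most $\eta$.

**Step 3: properties 1 and 2.** We have

$$
\ln|\mathcal F|\le J\ln(2m+1)\lesssim Tp\,\mathcal E(Tp)\ln(NT)\le T\mathcal E(T)\ln(NT).
$$

Take maximum likelihood over $\mathcal F$, with $\hat\sigma=\sigma$. For $n\ge Tp$, Theorem 1 bounds its loss by $O(\ln(NT))\,\mathcal E(n)$. Any two members differ by at most $2a$, on a set of measure at most $2\eta$. So for $n<Tp$, the loss is at most $8\eta\bar\iota\le\mathcal E(Tp)\le\mathcal E(n)$. This proves property 1.

Now apply Lemma 2 with $v$ given by $f$, with $v'$ given by $f_\theta$, and with $e=|f_\theta-f|$. By (17) and (19),

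$$
\mathbb ED\le512N\eta ab\le\frac{w\mu(A)}{64N}. \tag{20}
$$

Use (4), and (6) with $M=1$, replacing $h$ by $\min(3h,1)$ as in Step 1 of Appendix C. The function (2) for $f_\theta$ satisfies

$$
\Phi_\theta((x,\xi),9\lambda)\le\tfrac32\Phi(x)+6\,\mathbb E_{(x,\xi)}D .
$$

Its integral is at most $9\lambda$, which proves property 2.

**Step 4: an algorithm with small regret rarely samples $A$.** Draw the $\theta_i$ independently. Each is $0$ with probability $1/2$, and is otherwise uniform over its $2m$ other values.

If the regret averaged over $\theta$ exceeds $R=NTw\mu(A)$, then property 3 follows from (15). So assume that it is at most $R$. By (3) and (20), the average regret of the same choices, measured with $f$, is at most $3R$.

Fix a round and a position $j$. Let $q(x)$ be the probability that $j$ is chosen, given that its original context is $x$. The slate is independent of $\theta$ and of the past. Therefore

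$$
\mathbb E\big[\Gamma_j^+\mathbf 1\{j\text{ is chosen}\}\big]\ge\int_Ac(x,q(x))\,d\mu .
$$

Let $Z$ count the chosen items whose original context is in $A$. Summing over rounds and positions and using (16), we get

$$
3R\ge w\Big(\frac{\mathbb EZ}{2p}-NT\mu(A)\Big),\qquad\text{so}\qquad\mathbb EZ\le8pNT\mu(A).
$$

Let $Z_{ik}$ count the chosen items in cell $(i,k)$. Since $\mathbb P(\theta_i=0)=1/2$,

$$
\frac1{Jm}\sum_{i,k}\mathbb E[Z_{ik}\mid\theta_i=0]\le\frac{16pNT\eta}J\le\frac1{32\bar\iota}. \tag{21}
$$

**Step 5: the signs stay hidden.** Fix $i$, $k$ and the other coordinates $\theta_{-i}$. Let $P_0$ and $P_\pm$ be the laws of the whole interaction for $\theta_i=0$ and $\theta_i=(k,\pm)$. We claim that

$$
\mathrm{TV}(P_0,P_\pm)\le\sqrt{2\bar\iota\,\mathbb E_0Z_{ik}} .
$$

If $\bar\iota\le1/2$, then $a\le\sigma$ on $A$. Each observation in the cell contributes Kullback–Leibler divergence $a^2/(2\sigma^2)\le\bar\iota$. The claim follows from the chain rule and Pinsker's inequality.

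If $\bar\iota>1/2$, couple the two interactions until the cell is first sampled. This gives $\mathrm{TV}\le P_0(Z_{ik}\ge1)\le\sqrt{\mathbb E_0Z_{ik}}$, and the claim follows again.

By (21), Jensen's inequality and the triangle inequality, the average of $\mathrm{TV}(P_+,P_-)$ over $i$, $k$ and $\theta_{-i}$ is at most $1/2$.

**Step 6: hidden signs cause regret.** Fix also a round and a position $j$. Let $G$ be the event that all of the following hold:

- item $j$ lies in cell $(i,k)$;
- its gap under $f$ satisfies $|\Gamma_j|\le a/2$;
- no other item lies in cell $(i,k)$ or in a cell altered by $\theta_{-i}$.

The features $\xi$ are independent, so (17) gives

$$
\mathbb P(G)\ge\frac{\eta b}J\Big(1-\frac Nm\Big)\ge\frac{\eta b}{2J}.
$$

On $G$, omitting $j$ costs at least $a/2$ under the sign $+$, and choosing $j$ costs at least $a/2$ under the sign $-$. The slate is independent of the past and has the same law under both signs. Given $G$, the probabilities of these two mistakes therefore sum to at least $1-\mathrm{TV}(P_+,P_-)$.

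For a given $\theta$, the events $G$ belonging to different positions or different altered cells are disjoint. Each value $(k,\pm)$ has prior probability $1/(4m)$. Hence the average regret is at least

$$
NT\cdot Jm\cdot\frac1{4m}\cdot\frac a2\cdot\frac{\eta b}{2J}\cdot\frac12
=\frac{NT\eta ab}{32}\gtrsim\frac{T\lambda}{N\ln^5(2T)},
$$

by (19) and (15). Some member of $\mathcal F$ has at least the average regret. ∎

### E. Proofs for Section 5

**Proof of Proposition 1.** We have $C(p)\le p$ and $\mathcal E(tp)\le\mathcal E(t)/p$. Taking $p=\sqrt{\mathcal E(t)}$ gives $\rho_0\le\sqrt{\mathcal E(t)}$.

*Lower bound.* The curve $\mathcal E$ is continuous and unbounded near 0, and $\mathcal E(t)\le2\rho$. So some $p_*\le1$ has $\mathcal E(tp_*)=2\rho$. For $p\le p_*$, the choice $h=1$ makes the bracket in (2) at least $1/2$. For $p\ge p_*$, we have $c(x,p)\ge c(x,p_*)$. Thus $\Phi(x,\rho)\ge c(x,p_*)/2$. Integrating gives $C(p_*)\le2\rho$, and so $\rho_0\le2\rho$.

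*Upper bound with a margin.* Let $p_0$ attain $\rho_0$, and note that $L\ge1$. At $p=p_0$ and $\lambda=2L\rho_0$, the bracket is at most $Lh^2-\lambda h^2/(2\rho_0)=0$. Hence $\int\Phi\,d\mu\le C(p_0)\le\lambda$.

*General upper bound.* Let $\lambda=2\rho_0+2\bar\sigma\sqrt{\mathcal E(t)}$, and define

$$
z_x=\frac{2\sigma(x)^2\mathcal E(t)}\lambda,\qquad p_1=\sup\{p\le1:\ \mathbb P_x(\Gamma\le z_x/p)\ge p\}.
$$

Then $\mathbb P_x(\Gamma<z_x/p_1)\le p_1\le\mathbb P_x(\Gamma\le z_x/p_1)$. In particular $c(x,p_1)\le z_x$.

Take $p=\max(p_0,p_1)$ in (2). If $h\ge\sigma(x)$, then $\iota\ge1/2$ and the bracket is at most 0. If $h<\sigma(x)$, then $\iota\ge h^2/(2\sigma^2)$ and the bracket is at most

$$
h\,\mathbb P_x(\Gamma\le h)-p_1h^2/z_x .
$$

This is at most 0 for $h\ge z_x/p_1$, and at most $hp_1\le z_x$ otherwise. So $\Phi(x,\lambda)\le c(x,p_0)+2z_x$, and

$$
\int\Phi\,d\mu\le\rho_0+4\bar\sigma^2\mathcal E(t)/\lambda\le\lambda. \qquad ∎
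$$

**Proof of Corollary 1.** The threshold $\tau$ is the $r$-th smallest of $N-1$ independent means. Write $f(X_j)=Q(U_j)$, where $Q$ is the quantile function and the $U_j$ are independent and uniform.

The event $\{U_2,\dots,U_{r+1}\le u\}$ has probability $u^r$, is independent of $X_1$, and forces $\tau\le Q(u)$. On it, $\Gamma^+$ vanishes unless $U_1\le u$. Hence

$$
C(u^r)\le u^{r+1}\big(Q(u)-Q(0+)\big). \tag{22}
$$

For the lower bounds, let $B=\binom{N-1}r$. The probability that at least $r$ competitors have $U_j\le u$ is at most $Bu^r$. By monotonicity, $\rho_0\ge\min\{C(p),\mathcal E(Tp)\}$ for every $p$.

*Part 1.* Inequality (22) gives $C(\pi^r)=0$, so $\rho_0\le\mathcal E(T)/\pi^r$. Apply Proposition 1 with $L=1/\Delta$. If $\mathcal E(T)>1$, the claim follows from $\rho\le1$.

*Part 2.* With $u=(d/T)^{1/(2r+1)}$, inequality (22) gives $\rho_0\le u^{r+1}$. Proposition 1 then gives the upper bounds.

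For the converse, let $x\in\{0,1\}$, $\mu(\{0\})=u$ and $f(x)=(2+x)/5$. At $p=2Bu^r$, at least half of any event of probability $p$ has $\tau=3/5$. So $C(p)\ge Bu^{r+1}/5$, while $\mathcal E(Tp)=u^{r+1}/(2B)$.

For this problem, the family of Theorem 3 depends only on $x$ and on the first $\log_2(Jm)$ binary digits of $\xi$. Each cell is a subcube in these bits, and the indicator of a subcube is one ReLU neuron. Since $J\le2d$, each $f_\theta$ is a network with at most $2d+1$ hidden neurons, as claimed in Section 6.

*Part 3.* Here $Q(u)-Q(u')\asymp u-u'$, so (22) gives $C(p)=O(p^{1+2/r})$. At $p=2Bu^r$,

$$
C(p)\ge\frac p2\,\mathbb E\big(Q(u)-f(X_1)\big)^+\asymp pu^2 .
$$

Thus $C(p)\asymp p^{1+2/r}$, and Proposition 1 gives $\rho(T)\asymp(d/T)^{(r+2)/(2r+2)}$. ∎

Finally, in a weak problem every losing arm has $\Gamma\ge\delta$ in every slate, for some $\delta>0$. So $\delta p/N\le C(p)\le p$ and $L=1/\delta$, which gives the remaining row of the table.
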